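# Distributed Linear Classification Takes Between $d^{4/3}$ and $d^{7/5}$ Bits per Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

When training data are spread over many machines, the cost of learning is largely the cost of communication. Least squares in dimension $d$ can be solved to high accuracy with $\tilde O(d)$ bits per machine. For linear programming and hard-margin support vector machines, the best known protocol uses $\tilde O(d^{3/2})$ bits per machine, and known lower bounds are essentially linear in $d$. We show that neither exponent is the right one. We give a protocol for $K$ machines that communicates $\tilde O(Kd^{7/5}+\mathrm{poly}(d))$ bits. We also prove that, once $K$ is polynomially large, every protocol needs $Kd^{4/3-\delta}$ bits, for any fixed $\delta>0$. The lower bound allows arbitrary messages, unlimited rounds and unlimited local computation. It extends to the hinge and logistic losses, which therefore need polynomially more communication than the squared loss.

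## 1 Introduction

Moving a vector across a network is much slower than computing with it locally. The CoCoA framework of Jaggi et al. [1] responds by letting each worker do as much local work as it likes before sending a single vector. This raises the question of how far the trade can be pushed. *If local computation is free, how many vectors must each worker exchange to train a linear model?*

We study this question for many workers and high accuracy, allowing only polylogarithmic dependence on the accuracy, the conditioning and the number of examples. For the squared loss, polylogarithmically many vectors per worker suffice [5]. For linear classification, the problem solved in the experiments of [1], the answer has been unclear. Interior point methods find a separating hyperplane with about $\sqrt d$ vectors per worker [5, 6], and no lower bound ruled out a polylogarithmic number.

We improve both sides by polynomial factors. About $d^{2/5}$ vectors' worth of communication per worker is enough to find a maximum-margin separator or to solve a linear program (Theorem 2). About $d^{1/3}$ vectors' worth is necessary, even to find any separator (Theorem 4). The same lower bound holds for regularized hinge and logistic loss minimization (Corollary 5).

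| Bits per worker, for many workers | Lower bound | Upper bound |
|---|---|---|
| Least squares [3, 4, 5] | $d$ | $d$ |
| Separation and linear programming, before [4, 5] | $d$ | $d^{3/2}$ |
| Separation and linear programming, this paper | $d^{4/3-\delta}$ | $d^{7/5}$ |

Logarithmic factors are omitted. The two new exponents do not match, and both concern the regime where the number of workers exceeds a polynomial in $d$.

**Related Work.** The closest results are those of Vempala, Wang and Woodruff [4], who asked whether linear programs need more communication than linear systems, and of Ghadiri et al. [5]. These papers separate the two problems through the bit length of the input. To our knowledge, Theorem 4 is the first lower bound for convex optimization over partitioned examples in which the cost per worker is polynomially larger than $d$ when there are many workers. Section 6 gives further comparisons and the origins of our tools.

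**Paper Outline.** Section 2 defines the problems and the model. Section 3 describes the protocol, and Section 4 states its guarantees. Section 5 presents the lower bound, and Section 6 discusses earlier work. All proofs are in the appendix.

## 2 Setup

There are $n$ examples $(x_i,y_i)$ with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i=\pm1$, partitioned arbitrarily among $K$ workers. Regularized loss minimization is the problem

$$\min_{w\in\mathbb R^d}\ \frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\ell(y_iw^Tx_i).\tag{1}$$

The data have *margin* $\rho$ if some unit vector $w$ has $y_iw^Tx_i\ge\rho$ for all $i$. A *separator* is any $w$ with $y_iw^Tx_i>0$ for all $i$.

Our protocol solves the problem

$$\min_{w\in[-1,1]^d}\ \phi(w)+\max_{i\le n}h_i(w).\tag{2}$$

Here $\phi$ is a known continuous convex function with values in $[0,1]$. Each $h_i$ is an affine function held by one worker, with $|h_i|\le1$ on the cube.

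With $\phi=0$, problem (2) is linear feasibility. By bisection it gives linear programming up to an additive error in the objective and the constraints. With $\phi(w)=\|w\|^2/(2d)$ and $h_i(w)=-y_iw^Tx_i/d$, it is the hard-margin SVM. In that case the optimum is at most $-\rho^2/(2d)$, and every point of negative value is a separator.

We use the standard coordinator model. In one *step*, a master node chooses a worker, sends it a bit and receives a bit. A worker sees only its own data and its own exchanges. All nodes share random coins and have unlimited computing power, and the master produces the output. Up to a constant factor, the worst-case number of steps is the usual bit complexity.

## 3 Method Description

An interior point method broadcasts about $\sqrt d$ iterates each time it halves the error. Our method replaces most of these broadcasts by short sketches. A sketch reveals only large constraint violations. We will see that this is enough, because each constraint is noticeably violated at most once, and averaging removes a single moderate violation.

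**Notation.** We pass to the epigraph. Let $z=(w,\xi)$ range over the box $[-1,1]^d\times[-1,3]$. We minimize $c(z)=\phi(w)+\xi$ subject to $s_i(z):=\xi-h_i(w)\ge0$, and denote the optimum by $c^*=c(z^*)$. The facets of the box are also written as constraints $s_i\ge0$. We put $a_i=\nabla s_i$, and write $d$ for $d+1$ when discussing the protocol.

Each worker first rounds its coefficients towards zero to accuracy $\epsilon/(10d)$. With a large absolute constant $C$, set

$$\Lambda=\lceil C\log(2nKd/\epsilon)\rceil,\qquad\theta=\lceil d^{2/5}\rceil\Lambda^2,\qquad T=100\,\theta,\qquad\Delta=1+5d\Lambda^2/\theta .$$

The master samples each worker with probability $K^{-1/2}$. The set $S$ consists of the constraints of the sampled workers and the facets of the box, and it never changes. The master also keeps a growing set $W$ of *active* workers, initially the sampled ones. We write $Z_W$ for the set of points of the box that satisfy all constraints of active workers. The set $W$ stays small, so optimizing over $Z_W$ costs little.

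The *state* consists of a point $z_0$, an invertible matrix $B_0$ and a number $\beta$. It defines the norm $\|h\|_0=\|B_0^{-1}h\|$ and the relative slacks $\bar s_i(z)=s_i(z)/s_i(z_0)$.

> **Algorithm 1: Sketched constraint generation**
>
> **Initialize:** $z_0\gets(0,2)$, $B_0\gets I$, $\beta\gets1$.
>
> **While** $\beta<200d/\epsilon$, run the following *phase*.
>
> 1. *Screen.* For $\Lambda$ independent $g\sim N(0,I)$, run $\mathrm{Test}(z_0+B_0g,\Lambda)$ and activate the objectors.
> 2. *Sketch.* Draw new $g_1,\dots,g_\theta\sim N(0,I)$. Broadcast the vectors $B_0g_j$ and the point $z^{(0)}\gets\mathrm{Center}$.
> 3. **For** $t=1,\dots,T$:
>    - **Repeat:**
>      - Set $z\gets\mathrm{Center}$. If $\|z-z^{(t-1)}\|_0>\Delta$, leave the repeat loop.
>      - Broadcast the numbers $\gamma_j=g_j^TB_0^{-1}(z-z^{(t-1)})$. They describe the point $\hat z=z^{(t-1)}+\theta^{-1}\sum_j\gamma_jB_0g_j$.
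>      - Run $\mathrm{Test}(\hat z,\theta)$. Run $\mathrm{Test}(z,3\theta)$ with the objectors only, and activate those that object again.
>      - If nobody was activated, call $t$ *clean* and leave the repeat loop.
>    - Set $z^{(t)}\gets z$. Run $\mathrm{Test}(z^{(t)},1/100)$ and activate the objectors.
> 4. *Average.* Let $\bar z$ be the average of the $z^{(t)}$ over clean $t$. Let $\bar B$ be the mean, in the sense of Lemma 3, of all matrices $B_g$ computed for these points. Set $z_0\gets\frac14z_0+\frac34\bar z$, $B_0\gets\frac12\bar B$, $\beta\gets2\beta$.
>
> **Output:** the $w$-part of $z_0$.

> **Procedure A: Center**
>
> Draw $(d\Lambda)^4$ new standard Gaussian vectors and adjoin their negatives. For each resulting $g$, let $(z_g,B_g)$ maximize
> $$\log\det B-\beta c(z)+\Lambda^{-1}g^TB_0^{-1}z$$
> subject to $z\in Z_W$, $B\succ0$, and $\|Ba_i\|\le s_i(z)$ for $i\in S$.
>
> **Output:** the average of the points $z_g$.

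> **Procedure B: $\mathrm{Test}(z,\vartheta)$**
>
> Each inactive worker receives $z$, unless it can already reconstruct it. It evaluates its relative slacks $\bar s_i(z)$ to within $1/200$, and *objects* if some value is below $-3\vartheta/2$.

We only use $\vartheta\ge1/100$. So a worker objects if one of its constraints has $\bar s_i(z)<-2\vartheta$, and does not object if all have $\bar s_i(z)\ge-\vartheta$. Inactive workers never learn the matrix $B_0$.

## 4 Convergence Analysis

Write $e(z)=\beta(c(z)-c^*)$. The analysis maintains the following invariant.

**Definition (Centered state).** The state is *centered* if the following hold.

- **(I1)** The point $z_0$ strictly satisfies all constraints, and $e(z_0)\le100d$.
- **(I2)** $\|B_0^Ta_i\|\le s_i(z_0)$ for all $i\in S$.
- **(I3)** There are numbers $\pi_i\ge0$ and vectors $v_i$ with $\|v_i\|\le1$ such that $B_0^{-1}=\sum_{i\in S}\pi_iv_ia_i^T$ and
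$$\sigma(z):=\sum_{i\in S}\pi_is_i(z)\le100d+e(z)\qquad\text{for all }z\in Z_W.$$

Condition (I3) confines the relevant region to a linear image of an $\ell_1$-ball of radius $O(d)$. As a result, the center moves a total distance of only $\tilde O(d)$ while workers are activated. Below, "with high probability" means with probability $1-e^{-\Omega(\Lambda)}$.

**Proposition 1 (Stability of the center).** *Suppose a phase starts in a centered state. There are numbers $\Psi_W\in[-100d,109d]$, nonincreasing as $W$ grows, such that with high probability the following hold during the phase.*

*(a) If Center returns $z$ and $z'$ for active sets $W\subseteq W'$, then $\|z-z'\|_0\le\Lambda^2(\Psi_W-\Psi_{W'})+1$.*

*(b) Every computed point $z_g$ satisfies $e(z_g)\le15d$ and $\Lambda^{-1}g^TB_0^{-1}(z_g-z_0)\le d$.*

**Theorem 2.** *For $\epsilon\in(0,1)$, with probability at least $2/3$, Algorithm 1 returns an $\epsilon$-optimal solution of (2) and communicates at most*

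$$Kd^{7/5}\Lambda^{O(1)}+(d\Lambda)^{O(1)}\quad\text{bits},\qquad\text{where }\Lambda=O\big(\log(2nKd/\epsilon)\big).$$

The exponent comes from three requirements. Covering the path of the center needs $T\Delta\gtrsim d$. The sketch error $\Delta/\sqrt\theta$ must be at most the tolerated violation $\theta$. Averaging this violation away needs $T\gtrsim\theta$. Together they give $T\approx\theta\approx d^{2/5}$.

To preserve (I3), the matrices must be averaged in the following way.

**Lemma 3 (Mean of ellipsoids).** *For finitely many matrices $B_g\succ0$, there are orthogonal matrices $O_g$ and a matrix $\Gamma$ with $\|\Gamma\|\le1$ such that $\bar B:=\operatorname{avg}_gB_gO_g$ is invertible and $\bar B^{-1}=\Gamma\operatorname{avg}_gO_g^TB_g^{-1}$.*

## 5 Lower Bound

**Theorem 4.** *For every $\delta>0$ there is a constant $C$ such that the following holds whenever $d\ge C$ and $d^C\le K\le2^{d^{1/C}}$. Suppose a protocol finds a separator with probability at least $2/3$ on all data of margin $d^{-C}$ in which each worker holds at most $d$ examples. Then it communicates at least $Kd^{4/3-\delta}$ bits.*

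Since the margin is polynomial, the examples may be rounded to $O(\log d)$ bits per coordinate. The theorem also applies to problem (2) with $\epsilon=d^{-O(1)}$.

**Corollary 5.** *Let $\ell$ be the hinge, squared hinge or logistic loss, let $d,K,C$ be as in Theorem 4, and let $n=Kd$. If $\epsilon\le1/(8n)$ and $\lambda\le d^{-2C}/(4n\ln^2(8n))$, then solving (1) to accuracy $\epsilon$ with probability $2/3$ requires $Kd^{4/3-\delta}$ bits.*

The hard instance is a chain of $H\approx d^{1/3}$ stages. In each stage, one unknown worker holds the constraint that forces the next stage. Every other worker holds a decoy that differs in one effective coefficient.

That coefficient is an inner product between a vector of the worker and a vector of the master. Checking it costs nearly $d$ bits per worker. It cannot be checked cheaply in advance, because it is one of $H$ candidates and the previous stages decide which candidate matters.

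The candidates mask one another with noise, which an approximate solution could exploit to escape the chain. A hierarchy of error-correcting codes prevents this while keeping the dimension close to $H^3$.

## 6 Related Work

**Distributed Primal-Dual Methods.** For smooth losses, CoCoA [1] converges geometrically, at a rate that deteriorates as $\lambda\to0$. Arjevani and Shamir [11] prove round lower bounds for methods obeying a span assumption, and an unconditional bound for one round. Corollary 5 restricts neither the messages nor the number of rounds.

**Bit Complexity.** Tsitsiklis and Luo [2] began the study of this measure with a bound of order $d\log(1/\epsilon)$ for two parties. Alistarh and Korhonen [3] proved a bound of order $Kd$, up to logarithms, for $K$ parties.

For well-conditioned inputs with $b$-bit entries, Ghadiri et al. [5] solve least squares with $\tilde O(Kdb+d^2b)$ bits and linear programs with $\tilde O(Kd^{3/2}b+d^2b)$ bits. The latter improves the bound $\tilde O(Kd^3b+d^4b)$ of [4]. The terms that grow with $K$ in the lower bounds of [4, 5] are at most of order $Kdb$. Our additive term is larger than that of [5], so Theorem 2 is an improvement only for large $K$.

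A bound $\Omega(Kd^2)$ is known for regression when the data matrix is a *sum* of the workers' matrices [12]. That is a different model.

**Sampling Constraints.** The sample $S$ and the active set follow Clarkson [7]. Assadi, Karpov and Zhang [8] adapted his method to the distributed setting. We use his reweighting algorithm as a subroutine, in its form for LP-type problems [9].

**Stable Centers and Sketches.** Procedure A combines inscribed ellipsoids [13] with random linear perturbations [14]. Proposition 1 adapts the Steiner point argument of Bubeck et al. [10] for chasing nested convex bodies. The mean in Lemma 3 corresponds to the Wasserstein barycenter of Gaussians [15]. Sketches that detect large changes in slack have been used to reduce the running time of interior point methods [16].

**Lower Bound Tools.** Hidden chains go back to Nemirovski [17] and to pointer chasing [18]. Isolating one worker while the master simulates the rest follows [19]. The one external theorem in our lower bound is the inequality of Hadar, Liu, Polyanskiy and Shayevitz [20] for testing correlations.

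## 7 Conclusion

With many workers, linear classification costs polynomially more communication than least squares, and polynomially less than broadcasting the iterates of an interior point method.

The exponent per worker lies between $4/3$ and $7/5$, and we have not determined it. Our upper bound covers the hard-margin problem (2), but not the average losses in (1). We have also not tried to reduce the number of workers at which the two bounds take effect.

---

## A Proof of Theorem 2 – Main Convergence Theorem

There are $O(\Lambda)$ phases. All union bounds below are over $(nKd\Lambda)^{O(1)}$ events, which is harmless when the constant in $\Lambda$ is large.

The initial state is centered. The unit ball around $(0,2)$ is feasible and $|e|\le5$ on the box, which gives (I1) and (I2). For (I3), put $\pi_i=1$ and $v_i=a_i$ on the $d$ lower facets of the box. Then $\sigma\le2d+2$.

Now consider a phase that starts in a centered state.

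### A.1 The Sketch Misses No Large Violation

Suppose an inactive worker has a constraint with $\|B_0^Ta_i\|>3\Lambda s_i(z_0)$. Then each screening test makes it object with probability at least $\Pr[N(0,1)<-1]>0.15$. So with high probability, after step 1,

$$\|B_0^Ta_i\|\le3\Lambda s_i(z_0)\quad\text{for all constraints of inactive workers.}\tag{3}$$

By (I2), this also holds for $i\in S$.

Consider the *ideal run* of step 3, in which $\mathrm{Test}(z,3\theta)$ is put to all inactive workers. It is independent of $g_1,\dots,g_\theta$ and has at most $K+T$ iterations. For fixed vectors $u,v$, Bernstein's inequality gives, with high probability,

$$\Big|\theta^{-1}\sum_j(g_j^Tu)(g_j^Tv)-u^Tv\Big|=O\big(\|u\|\|v\|\sqrt{\Lambda/\theta}\big).$$

Take $u=B_0^Ta_i/s_i(z_0)$ and $v=B_0^{-1}(z-z^{(t-1)})$, and note that $\Delta\le6d^{3/5}$. At every sketched point of the ideal run, every constraint obeying (3) then satisfies

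$$|\bar s_i(\hat z)-\bar s_i(z)|=O(d^{2/5}\Lambda^{1/2})\le\theta.\tag{4}$$

A worker that objects to $\mathrm{Test}(z,3\theta)$ has some $\bar s_i(z)<-3\theta$. By (4), it also objects to $\mathrm{Test}(\hat z,\theta)$. Hence the actual run coincides with the ideal one.

### A.2 The New State Is Centered

Write $(z_1,B_1,2\beta)$ for the new state.

*Condition (I1).* If $t$ is not clean, Proposition 1(a) shows that $\Psi$ drops by more than $5d/\theta$ between $z^{(t-1)}$ and $z^{(t)}$. This happens at most $42\theta$ times. So at least $50\theta$ indices are clean.

Fix a constraint and a clean index $t$. There are three cases.

- The constraint is a facet of the box, or its worker was active when $z^{(t)}$ was computed. Then $\bar s_i(z^{(t)})\ge0$.
- Its worker is inactive and does not object to $\mathrm{Test}(z^{(t)},1/100)$. Then $\bar s_i(z^{(t)})\ge-1/50$.
- Its worker objects. This happens for at most one $t$, and cleanness gives $\bar s_i(z^{(t)})\ge-6\theta$.

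Thus $\bar s_i(\bar z)\ge-7/50\ge-1/6$, and

$$s_i(z_1)\ge s_i(z_0)/8>0.\tag{5}$$

By convexity and Proposition 1(b), $2e(z_1)\le2(25d+\frac34\cdot15d)\le100d$. Also $e(z_1)\ge0$ because $z_1$ is feasible. Averaging over all $g$ used at clean indices, convexity therefore gives

$$\operatorname{avg}_ge(z_g)\ge e(\bar z)\ge-e(z_0)/3\ge-34d.\tag{6}$$

*Condition (I2).* For $i\in S$,

$$\|B_1^Ta_i\|\le\tfrac12\operatorname{avg}_g\|B_ga_i\|\le\tfrac12s_i(\bar z)\le s_i(z_1).$$

*Condition (I3).* The program in Procedure A satisfies Slater's condition at $z_0$. Let $\pi_{g,i}\ge0$ be the multipliers of the constraints $\|Ba_i\|\le s_i(z)$, and put $G=\sum_i\pi_{g,i}a_ia_i^T/\|B_ga_i\|$.

Stationarity in $B$ reads $2B_g^{-1}=B_gG+GB_g$. This Lyapunov equation has the unique solution $G=B_g^{-2}$. With $v_{g,i}=B_ga_i/\|B_ga_i\|$, it follows that

$$B_g^{-1}=\sum_i\pi_{g,i}v_{g,i}a_i^T,\qquad\sum_i\pi_{g,i}s_i(z_g)=\sum_i\pi_{g,i}\|B_ga_i\|=d .$$

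The second identity uses complementary slackness and a trace. Since $z_g$ maximizes the Lagrangian, every $z$ in the final set $Z_W$ of the phase satisfies

$$\sum_i\pi_{g,i}s_i(z)\le d+e(z)-e(z_g)+\Lambda^{-1}g^TB_0^{-1}(z_g-z).$$

Average over $g$. The vectors $g$ sum to zero, so $z$ can be replaced by $z_0$ in the last term. By (6) and Proposition 1(b), the weights $\pi_i':=2\operatorname{avg}_g\pi_{g,i}$ satisfy

$$\sum_i\pi_i's_i(z)\le72d+2e(z).$$

Finally, Lemma 3 gives $B_1^{-1}=\sum_i\big(2\operatorname{avg}_g\pi_{g,i}\Gamma O_g^Tv_{g,i}\big)a_i^T$, and the vector in parentheses has norm at most $\pi_i'$. This proves (I3).

On termination, (I1) gives $c(z_0)-c^*\le\epsilon/2$. The initial rounding adds less than $\epsilon/2$.

### A.3 Communication

*Broadcasts.* By (5), all slacks at $z_0$ are at least $e^{-O(\Lambda)}$. By (I2) for the box, $\|B_0\|\le4\sqrt d$. So $O(\Lambda)$ bits per transmitted number give the precision needed by Procedure B.

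A phase broadcasts $O(\theta)$ vectors, including $z_0$. Each iteration of the repeat loop broadcasts $\theta$ further numbers. If the iteration activates a worker, then by (3) the next center is at distance at least $\theta/\Lambda$, so $\Psi$ drops by at least $\theta/(2\Lambda^3)$. There are therefore $T+O(d\Lambda^3/\theta)$ iterations. In total each worker exchanges $d^{7/5}\Lambda^{O(1)}$ bits.

*Objectors.* As a point varies, the set of workers whose constraints it violates takes at most $e^{d\Lambda}$ values, since it is determined by a face of a hyperplane arrangement. With high probability, the sample meets each such set of size greater than $2d\Lambda\sqrt K$.

In every call $\mathrm{Test}(z,\vartheta)$, all $i\in S$ have $\bar s_i(z)\ge-\vartheta$ with high probability. This follows from (I2) for screening and from (4) for sketches, and it is immediate for centers. So the point $(z+\vartheta z_0)/(1+\vartheta)$ satisfies $S$, while it violates a constraint of each objector. Each test thus has at most $2d\Lambda\sqrt K$ objectors. Consequently both $|W|$ and the cost of the confirming tests are at most $\sqrt K(d\Lambda)^{O(1)}$.

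*Centers.* Clarkson's reweighting algorithm [7, 9] solves a convex program with $m$ variables and $n$ constraints, with lexicographic tie-breaking, in $O(m\log n)$ expected iterations. An iteration samples $O(m^2)$ constraints by weight and solves the program on the sample. It then doubles the weights of the violated constraints if their total weight is small.

We run it among the active workers, with $m=O(d^2)$. The state and each candidate solution are functions of the shared coins, the sampled constraints and the list of clean indices. These take $(d\Lambda)^{O(1)}$ bits, and we forward them to every active worker, which can then check violations exactly.

The expected cost is $\sqrt K(d\Lambda)^{O(1)}\le K+(d\Lambda)^{O(1)}$. Markov's inequality completes the proof. ∎

## B Proof of Proposition 1 – Stability of the Center

Up to terms independent of $(z,B)$, Procedure A maximizes

$$\Phi_g(z,B)=\log|\det(B_0^{-1}B)|-e(z)+\Lambda^{-1}g^TB_0^{-1}(z-z_0).$$

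Let $\psi_W(g)$ be the maximum and let $\Psi_W=\mathbb E\,\psi_W(g)$. Both are nonincreasing in $W$. Put $B_0'=(B_0B_0^T)^{1/2}$. The pair $(z_0,B_0')$ is always feasible, so $\psi_W\ge-100d$.

Let $\zeta=10^{-3}$. Call $g$ *good* if $|g^Tv_i|\le\zeta\Lambda$ for all $i\in S$. This fails with probability at most $e^{-10\Lambda}$.

For a feasible pair $(z,B)$, (I3) shows that $B_0^{-1}B$ has nuclear norm at most $\sigma(z)$. Applying $\log x\le\zeta x+7$ to its singular values gives

$$\log|\det(B_0^{-1}B)|\le\zeta\sigma(z)+7d.$$

Condition (I3) also gives $\sigma(z_0)\le200d$, and

$$\|z-z_0\|_0\le\sigma(z)+200d,\qquad\Lambda^{-1}|g^TB_0^{-1}(z-z_0)|\le\zeta(\sigma(z)+200d)\ \text{ for good }g.\tag{7}$$

Hence, for good $g$,

$$\Phi_g(z,B)\le7.2d+2\zeta\sigma(z)-e(z).\tag{8}$$

Since $-e\le100d-\sigma$, this is at most $108d$.

For arbitrary $g$, use $\sigma\le100d+5\beta$. It gives $\|z_g-z_0\|_0\le e^\Lambda$ and $\|\psi_W\|_{L^2}\le e^\Lambda$. By Cauchy–Schwarz, the vectors that are not good contribute at most $e^{-4\Lambda}$ to $\Psi_W$. So $\Psi_W\le109d$.

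*Part (b).* The pair $((1-\zeta)z^*+\zeta z_0,\ \zeta B_0')$ is feasible. For good $g$, its value is at least $-7.5d$ by (7). On the other hand, (8) and (I3) give $\psi_W(g)\le7.4d-0.998\,e(z_g)$. Therefore $e(z_g)\le15d$ and $\sigma(z_g)\le115d$. The second claim of (b) now follows from (7), which also gives $\|z_g-z_0\|_0\le315d$.

*Part (a).* The function $\psi_W$ is convex and Lipschitz, with gradient $\Lambda^{-1}B_0^{-1}(z_g-z_0)$ almost everywhere. Put $\mu_W=\mathbb E z_g$. Gaussian integration by parts gives

$$B_0^{-1}(\mu_W-\mu_{W'})=\Lambda\,\mathbb E[g\,f(g)],\qquad f:=\psi_W-\psi_{W'}\ge0.$$

For every unit vector $u$,

$$\mathbb E[(u^Tg)f]\le\Lambda\,\mathbb Ef+\|(u^Tg-\Lambda)_+\|_{L^2}\|f\|_{L^2}\le\Lambda(\Psi_W-\Psi_{W'})+\frac1{2\Lambda}.$$

So $\|\mu_W-\mu_{W'}\|_0\le\Lambda^2(\Psi_W-\Psi_{W'})+1/2$. By the bounds on $\|z_g-z_0\|_0$ and Hoeffding's inequality, each output of Center is within $1/4$ of $\mu_W$ with high probability. ∎

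## C Proof of Lemma 3 – The Mean of Ellipsoids

Choose matrices with $\|O_g\|\le1$ that maximize $|\det\operatorname{avg}_gB_gO_g|$. The maximum is positive, as the choice $O_g=I$ shows.

By first-order optimality, $O_g$ maximizes $\operatorname{tr}(\bar B^{-1}B_gO)$ over $\|O\|\le1$. By the polar decomposition, $O_g$ is then orthogonal and $P_g:=\bar B^{-1}B_gO_g$ is positive definite.

Since $\operatorname{avg}_gP_g=I$, the matrix harmonic–arithmetic mean inequality gives $\Gamma:=(\operatorname{avg}_gP_g^{-1})^{-1}\preceq I$. Averaging the identity $P_g^{-1}\bar B^{-1}=O_g^TB_g^{-1}$ proves the claim. ∎

## D Proof of Theorem 4 – The Lower Bound

The notation of this section is independent of Appendices A–C.

Fix an integer $L\ge4$ with $(4L-7)/(3L+1)>4/3-\delta$. Let $q$ be the largest power of two with $q^{3L+1}\le d$. Asymptotic notation refers to $q\to\infty$ with $L$ fixed. Put

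$$H=q^L,\quad N=H^{13},\quad\nu=5\log_2H,\quad D=2H^3,\quad D_0=D/q^6,\quad\eta=d^{-C_0},\quad s=\lceil\log_2(q/\eta)\rceil,$$

where $C_0$ is a large constant. If $C$ is large, then $\log K\le q^{1/3}$.

The instance contains $d^{O(L)}$ *master constraints*. We store them on half of the workers and reveal them to the master for free. From now on, $K$ counts the other workers.

At the cost of a constant factor, we may assume that $2^\nu$ divides $K$. Give each worker $k$ a *color* $c(k)\in\{\pm1\}^\nu$, with all colors equally frequent. We will show that at least $KH^4/q^7$ steps are needed, which implies the theorem.

### D.1 The Instance

**A labelled tree.** Take the complete $q$-ary tree of depth $L$, with leaves $0,\dots,H-1$ from left to right. Index the children of each internal node by $\mathbb F_q$. Attach to each leaf $q^2$ further children, called *probes* and indexed by $\mathbb F_{q^2}$. Write $J\cdot i$ for child $i$ of $J$. If $J$ is not a probe, write $[J]$ for its first leaf.

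Let $p\in\{1,\dots,N\}^H$ be a sequence of *pointers*. If $J_0,\dots,J_L=t$ is the path from the root to leaf $t$, the *stack* at $t$ is

$$u_t(p)=(p_{[J_0]},\dots,p_{[J_L]}).$$

It has $r=(L+1)\log_2N=O(\log q)$ bits. We read these bits as the coefficients of a polynomial over $\mathbb F_2$, and write $u(i)$ for its value at $i$. Distinct stacks agree at no more than $r$ points of either field.

Give the root the empty label, and define the other labels by

$$v_{J\cdot i}(p)=\big(v_J(p),\,u_{[J]}(p)(i)\big).$$

We use two facts.

- The stack $u_t$ determines $u_{[J]}$ for every node $J$ on the path to $t$. Hence it determines the labels of these nodes and of their children.
- The stack $u_t$ and the pointer $p_{t+1}$ determine $u_{t+1}$.

**The hidden chain.** A *location* is a triple $e=(t,b,j)$ consisting of a leaf $t$, a label $b\in\mathbb F_q^L$ and an index $j\in\{1,\dots,H\}$. Its *layer* is $t$. Its *block* $\mathcal B(e)$ is the set of the $H$ locations with the same $t$ and $b$.

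Draw public tables with independent uniform entries $f_t(u,c)\in\{1,\dots,N\}$ and $j_t(u)\in\{1,\dots,H\}$. Put

$$e_t(p)=\big(t,\,v_t(p),\,j_t(u_t(p))\big).$$

Draw a secret uniform injection $\kappa$ from locations to workers. The true sequence $p^*$ and the true locations $e_t$ are defined by

$$p_0^*=1,\qquad e_t=e_t(p^*),\qquad p_{t+1}^*=f_t\big(u_t(p^*),\,c(\kappa(e_t))\big).$$

**Keys.** For each location $e$, the master holds an independent standard Gaussian vector $M_e=(M_e^1,\dots,M_e^s)\in(\mathbb R^D)^s$. Each worker has its own vectors $A_e$ in the same space. Define

$$\langle A,M\rangle_*=D^{-1/2}\sum_{i=1}^s2^{-i}\langle A^i,M^i\rangle .$$

Given $M$ and $\kappa$, the workers are independent. A worker outside the image of $\kappa$ is *free*. Its vectors are independent standard Gaussians, and we call this the *null* law.

Worker $\kappa(e)$ is *planted at $e$*. Its law differs from the null law only in $A_e$. Let $U_i\subseteq\mathbb R^D$ be the orthogonal complement of its vectors $A_{e'}^i$ with $e'\notin\mathcal B(e)$. This space has dimension $D_1=D-H^3+H\ge D/2$.

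For $i=1,\dots,s$ in turn, draw a standard Gaussian $A_e^i$ as follows. Its component in $U_i$ has coordinatewise correlation $\varrho_i$ with the component of $M_e^i$ in $U_i$. Its component in $U_i^\perp$ is independent of everything else. Here

$$\varrho_i=\frac{2^i\xi_i\sqrt D}{D_1},\qquad\xi_i=-q^2-D^{-1/2}\sum_{i'<i}2^{-i'}\langle A_e^{i'},M_e^{i'}\rangle,$$

and $\varrho_i$ is truncated if necessary so that $|\varrho_i|\le4q^2/\sqrt D$. Thus each part corrects the error left by the earlier parts.

Each quantity $D^{-1/2}\langle A_e^i,M_{e'}^i\rangle$ is within $q^{1/4}$ of its conditional mean, except with probability $e^{-\Omega(\sqrt q)}$. When this holds for all of them, $|\xi_{i+1}|\le2^{-i}q^{1/4}$ by induction, and no truncation occurs. So with probability $1-o(1)$,

$$|\langle A_e,M_e\rangle_*+q^2|\le\eta\ \text{ for worker }\kappa(e),\qquad|\langle A_e,M_{e'}\rangle_*|\le q^{1/4}\ \text{ in all other cases,}\tag{9}$$

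and all Gaussian vectors have norm at most $d$.

**The constraints.** The variables are:

- a number $\alpha_{J,v}$ for each node $J$ and each possible label $v$;
- a number $z_e$ and a vector $\chi_e\in\mathbb R^\nu$ for each location $e$;
- a vector $y\in(\mathbb R^D)^s$.

There are $O(H^3\log q)<d$ of them. For a sequence $p$, a leaf $t$ and a color $c$, define the linear forms

$$\alpha_J(p)=\alpha_{J,v_J(p)},\qquad m_t(p)=q^{-2}\sum_i\alpha_{t\cdot i}(p),\qquad\Delta_{e,c}=\nu z_e-c^T\chi_e .$$

If $J$ is not a probe, also put $\omega_J(p)=\alpha_J(p)-m_{[J]}(p)$. Informally, $m_t$ is the mass on the stack $u_t(p)$, and $\omega_J$ is the mass that has the right label but the wrong stack.

The master constraints are as follows. They are imposed for all $p$, and we suppress the argument $p$.

- **(C1)** $\alpha_J\le1$ and $\omega_J\ge0$ for all nodes other than probes. Also $m_0\ge1$ if $p_0=1$.
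- **(C2)** $\sum_i(\alpha_{J\cdot i}-m_{[J]})\le2r\,\omega_J$ for all $J$ of depth less than $L$.
- **(C3)** $m_t-m_{t+1}\le q^{-3/2}\omega_t+\Delta_{e_t(p),c}$ whenever $p_{t+1}=f_t(u_t(p),c)$.
- **(C4)** For $e=e_t(p)$: $\ z_e\ge m_t-\omega_t$ and $\sum_{e'\in\mathcal B(e)\setminus\{e\}}z_{e'}\le2\omega_t$.
- **(C5)** $z\ge0$, the $z_e$ in each layer sum to at most $1$, and $y=\sum_ez_eM_e$.

Each constraint depends on $p$ through a single stack, so there are $d^{O(L)}$ distinct ones.

Worker $k$ holds one constraint for each of the $H^3\le d$ locations $e$:

$$\frac{\Delta_{e,c(k)}}{4\nu}\le z_e+q^{-2}\Big(\langle A_e,y\rangle_*-\sum_{e'\notin\mathcal B(e)}\langle A_e,M_{e'}\rangle_*z_{e'}\Big)+q^{-7/4}\sum_{e'\in\mathcal B(e)\setminus\{e\}}z_{e'}+\eta.\tag{10}$$

Its coefficients involve the keys only through inner products between *different* blocks.

If (9) holds and $y=\sum_ez_eM_e$, the right side of (10) equals

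$$\gamma_ez_e+\sum_{e'\in\mathcal B(e)\setminus\{e\}}\gamma_{e'}z_{e'}+\eta,\qquad\text{with }0\le\gamma_{e'}\le2q^{-7/4}.\tag{11}$$

Here $|\gamma_e|\le\eta$ if $k=\kappa(e)$, and $\gamma_e\ge1/2$ otherwise.

**The examples.** Turn each constraint $a^Tx\le b$ into the example $(-a,b+\eta)$, and add the example $(0,1)$. Scale all examples by a fixed factor $d^{-O(1)}$, pad them with zeros, and give them the label $+1$.

A feasible point of norm $d^{O(1)}$ yields margin $d^{-O(1)}$. Conversely, dividing a separator by its homogenizing coordinate gives a point that violates each constraint by at most $\eta$.

### D.2 Every Separator Reveals the End of the Chain

**Lemma 6.** *Assume (9) and the accompanying norm bounds. Then the system has a solution of norm $d^{O(1)}$. Moreover, at any point that violates each constraint by at most $\eta$, the largest $z_e$ in the last layer is $z_{e_{H-1}}$.*

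*Proof.* Put $\alpha_{J,v}=1$ if $v=v_J(p^*)$. Put $z_{e_t}=1$ and $\chi_{e_t}=c(\kappa(e_t))$ for every $t$. Set the other entries of $\alpha,z,\chi$ to zero, and let $y=\sum_ez_eM_e$.

Fix a sequence $p$ and a node $J$ that is not a probe. If $u_{[J]}(p)=u_{[J]}(p^*)$, then $\alpha_J$, all $\alpha_{J\cdot i}$ and $m_{[J]}$ equal $1$, and $\omega_J=0$. Otherwise, since labels extend the labels of their parents and distinct stacks agree at no more than $r$ points,

$$\sum_i\alpha_{J\cdot i}\le r\alpha_J,\qquad m_{[J]}\le rq^{-2}\alpha_J,\qquad\omega_J\ge\alpha_J/2.\tag{12}$$

Constraints (C1), (C2) and (C4) follow in both cases, and (C5) is clear.

For (C3), note that $0\le\Delta_{e,c}\le2\nu z_e$. If the stack $u_t(p)$ is wrong, (12) gives $m_t\le q^{-3/2}\omega_t$. If the stack is right and $c\ne c(\kappa(e_t))$, then $\Delta_{e_t,c}\ge2$. If both are right, then $m_{t+1}=1$.

The left side of (10) is at most $z_e/2$, and it is zero when $k=\kappa(e)$. So (10) follows from (11). This proves the first claim.

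Now take an approximate solution and evaluate all forms at $p^*$. Constraint (10) for worker $\kappa(e_t)$, together with (11), (C4) and (C5), gives

$$\Delta_{e_t,c(\kappa(e_t))}\le16\nu q^{-7/4}\omega_t+d^{O(1)}\eta.$$

With (C3), this yields

$$m_t-m_{t+1}\le2q^{-3/2}\omega_t+\eta',$$

where $\eta\le\eta'\le d^{O(1)}\eta$ and the exponent does not depend on $C_0$.

Let $F=\sum_t(m_t-m_{t+1})_+$, and let $\Omega_l$ be the sum of $\omega_J$ over the nodes of depth $l$. Since $\omega_t\ge-\eta$,

$$F\le2q^{-3/2}\Omega_L+2H\eta'.\tag{13}$$

By (C2),

$$\sum_i\omega_{J\cdot i}\le2r\,\omega_J+\eta+\sum_i\big(m_{[J]}-m_{[J\cdot i]}\big).$$

Each difference on the right is at most the part of $F$ that comes from consecutive leaves below $J$. Summing over $J$ gives

$$\Omega_{l+1}\le2r\,\Omega_l+H\eta+qF.$$

Also $\Omega_0\le2\eta$ by (C1). Hence $\Omega_L\le(2r)^L(2H\eta+qF)$.

Since $(2r)^L=o(\sqrt q)$, substituting in (13) gives $F\le6H\eta'$. Therefore $m_{H-1}\ge1-7H\eta'$. By (C1) and (C4), $z_{e_{H-1}}\ge1-16H\eta'$. For large $C_0$, the second claim now follows from (C5). ∎

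So the master can output $e_{H-1}$ with probability $2/3-o(1)$. By averaging, we fix the coins of the protocol. We may assume that it takes at most $KHD_0$ steps on every input, since otherwise there is nothing to prove.

### D.3 Testing One Worker

We use the following theorem of Hadar, Liu, Polyanskiy and Shayevitz [20].

**Fact.** *Let $X,Y$ be standard Gaussian vectors whose coordinate pairs are independent and jointly Gaussian with correlation $\varrho$. Let $\Pi$ be the transcript of a two-party private-coin protocol on $(X,Y)$, and let $\Pi_0$ be its transcript on independent inputs. Then $\mathrm{KL}(\Pi\,\|\,\Pi_0)\le\varrho^2I(\Pi;X,Y)$.*

Fix the tables, a worker and a block $\mathcal B$. Let $\mathcal P$ consist of all $A_e,M_e$ with $e\notin\mathcal B$, together with the components in $U_i^\perp$ of all $A_e^i,M_e^i$ with $e\in\mathcal B$. For $e\in\mathcal B$, let $X_e$ and $Y_e$ be the remaining components of $A_e$ and $M_e$.

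Given $\mathcal P$, the master's input is a function of the $Y_e$. The worker's constraints are functions of the $X_e$, because they contain only inner products between different blocks. Under the null law, all $X_e$ and $Y_e$ are independent standard Gaussians. Planting at $e$ changes only the joint law of $(X_e,Y_e)$.

Consider a protocol between this worker and the master, who may use private coins. Put $I_e=I(\Pi;X_e,Y_e\mid\mathcal P)$ under the null law. By independence,

$$\sum_{e\in\mathcal B}I_e\le\text{entropy of }\Pi=O(1+\text{expected number of steps under the null law}).\tag{14}$$

**Lemma 7.** *If the protocol has at most $2^q$ steps, then the total variation distance between its null transcript and its transcript when planted at $e$ is at most $q^{-1/3}+4q^5(I_e+1)/D$.*

*Proof.* Condition on $\mathcal P$. Write $X=X_e$ and $Y=Y_e$, and regard the other inputs as private coins. For a partial transcript $\pi$, the rectangle property gives

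$$\Pr[\pi\mid X,Y]=\Pr\nolimits_0[\pi]\,f_\pi(X)\,g_\pi(Y),\qquad\mathbb Ef_\pi=\mathbb Eg_\pi=1,$$

where $\Pr_0$ is the null law. Each message changes only the factor of its sender.

Put $I_0=D/q^5$. Modify the protocol so that a party aborts instead of sending a message that would raise its factor above $e^{I_0}$.

Under the null law, stop the original protocol when $f_\pi(X)$ first exceeds $e^{I_0}$, or at its end. At that time $\mathbb E\log f_\pi(X)\le I(\Pi;X)$ and $\mathbb E(\log f_\pi(X))_-\le1$. The same holds for $g_\pi$. By Markov's inequality and averaging over $\mathcal P$, the null probability of aborting is at most $2(I_e+1)/I_0$.

An outcome of the modified protocol is a partial transcript $\pi$ together with an abort flag. On every input, its probability is at most $e^{2I_0}\Pr_0[\pi]$. The sum of $\Pr_0[\pi]$ over all partial transcripts is $O(2^q)$. So under *every* input distribution, the modified transcript carries at most $2I_0+O(q)\le3I_0$ nats of information about the inputs.

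Let hybrid $i$ be the law in which only the first $i$ parts are correlated. To compare hybrids $i$ and $i-1$, condition on the first $i-1$ parts, which fixes $\varrho_i$, and regard the later parts as private coins. The Fact bounds the divergence by $3\varrho_i^2I_0\le48/q$.

By Pinsker's inequality, hybrids $0$ and $s$ are at total variation distance $O(s/\sqrt q)$. The distance for the original protocol is at most twice this distance plus twice the null probability of aborting. ∎

For a worker $k$ and a location $e$, let $\mathcal L_{k,e}$ be the likelihood ratio of the worker's replies so far, planted at $e$ versus null, given $M$ and the bits it has received. The planted laws are absolutely continuous with respect to the null law, so this is well defined. The master can compute it.

Put $\varepsilon=q^{-1/6}$.

- Worker $k$ becomes *hot* for $e$ when $|\mathcal L_{k,e}-1|>1/2$.
- Worker $k$ becomes *warm* for $e$ when some strategy of at most $D_0$ further steps would give a final ratio with $\mathbb E_0|\mathcal L_{k,e}-1|>\varepsilon$. The expectation is under the null law, conditional on $M$ and the history.

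Both properties are permanent once acquired. A hot worker is warm, as the empty strategy shows.

Suppose $k$ is not warm for $e$. By Markov's inequality, any strategy makes it hot within its next $D_0$ steps with probability at most

$$2\varepsilon\ \text{ if it is free},\qquad\frac{3\varepsilon}{1-\varepsilon}\ \text{ if it is planted at }e.\tag{15}$$

**Lemma 8.** *Let the master use any strategy with at most $KHD_0$ steps, and let $C_k$ be its expected number of steps with worker $k$ under the null law. Let $\tau_{k,e}$ be the time at which $k$ becomes warm for $e$. For every block $\mathcal B$,*

$$\frac1H\sum_{e\in\mathcal B}\mathbb E_0\big[(1+\mathcal L_{k,e}(\tau_{k,e}))\,\mathbf 1\{\tau_{k,e}<\infty\}\big]=O(\varepsilon)\Big(1+\frac{C_k}{HD_0}\Big).$$

*Proof.* The term for $e$ is the sum of the null and planted probabilities of becoming warm.

Consider the following protocol. Follow the given strategy until $\tau_{k,e}$, and then play the continuation that witnesses warmth. Finally, announce whether the worker became warm and whether the final ratio exceeds $1$.

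Let $V_e$ be the total variation distance between the null and planted transcripts of this protocol. Then

$$\varepsilon\Pr\nolimits_0[\text{warm}]\le2V_e,\qquad\Pr\nolimits_{\text{planted}}[\text{warm}]\le\Pr\nolimits_0[\text{warm}]+V_e.$$

So the term for $e$ is $O(V_e/\varepsilon)$.

The new transcript is determined by the original one, the stopping time and $O(D_0)$ further bits. Its information about $(X_e,Y_e)$ is therefore at most $I_e+O(D_0)$. Apply Lemma 7, and average over $e$ using (14). ∎

### D.4 The Stages Must Be Solved in Order

Fix the tables and $M$. By the rectangle property, for each partial transcript $\pi$ of the whole protocol,

$$\Pr[\pi,\kappa]\ \text{ is proportional, as a function of }\kappa,\text{ to }\ \prod_e\mathcal L_{\kappa(e),e}(\pi).\tag{16}$$

We attach two times to each location $e$.

- It is *alerted* once $\kappa(e)$ is warm for it, or once $K/100$ workers are.
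- It is *exposed* once $\kappa(e)$ is hot for it, or half a step after $K/4$ workers are.

The half step only serves to break ties. Let $\theta_t$ be the time by which all of $e_0,\dots,e_{t-1}$ are exposed, with $\theta_t=\infty$ if this never happens. All $o(1)$ terms below are uniform in $t$.

**Step 1: Moving a planted location to another worker.** Let $e$ lie in layer $t$. For each $k$, let $\tau_k$ be a stopping time that depends on $\kappa$ only through the layers before $t$. We claim that, conditionally on the tables and on these layers of $\kappa$,

$$\Pr\big[\tau_{\kappa(e)}<\infty,\text{ and at most }K/3\text{ workers are then hot for }e\big]\le\frac4K\sum_k\mathbb E\big[\mathcal L_{k,e}(\tau_k)\,\mathbf 1\{k\text{ free},\ \tau_k<\infty\}\big].\tag{17}$$

Take a pair $(\pi,\kappa)$ in the event on the left, where $\kappa(e)=k$ and $\pi$ ends at time $\tau_k$. At least $K/2$ free workers $k'$ are not hot for $e$. Let $\kappa'$ be obtained from $\kappa$ by assigning $e$ to such a $k'$. By (16),

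$$\Pr[\pi,\kappa]\le2\mathcal L_{k,e}(\pi)\Pr[\pi,\kappa'].$$

Worker $k$ is free under $\kappa'$, and for fixed $k$ the map $(\kappa,k')\mapsto\kappa'$ is injective. Averaging over $k'$ and summing gives (17).

**Step 2: Few locations in a block are ever alerted.** For each block $\mathcal B$ of layer $t$, conditionally on the tables and the earlier layers of $\kappa$,

$$\frac1H\sum_{e\in\mathcal B}\Pr[e\text{ is ever alerted}]=O(\varepsilon).\tag{18}$$

To see this, fix all of $\kappa$. For a free worker $k$, the master can simulate all other workers from $M$ and private coins, so Lemma 8 applies. Since $\sum_kC_k\le KHD_0$, the bounds of Lemma 8 sum to $O(\varepsilon K)$ over the free workers.

Only $H^3=o(K)$ workers are not free. Markov's inequality therefore bounds the alerts in which $K/100$ workers become warm. The remaining alerts are bounded by (17) with $\tau_k=\tau_{k,e}$.

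**Step 3: Changing one color randomizes later locations.** Fix $\kappa$ and $t'<t$. For each of the $H^5$ colors $c$, follow the true chain to layer $t'$. Use $c$ in place of $c(\kappa(e_{t'}))$, and then continue according to $\kappa$.

While their current pointers are distinct, these chains read different entries of the tables. They can therefore be coupled with independent chains having uniform pointers and uniform indices $j$. The coupling fails with probability at most $H\cdot H^{10}/N=H^{-2}$.

Let $\mu_{t',t}$ be the law of the label $v_t(p)$ when $p$ agrees with $p^*$ up to $t'$ and is uniform afterwards. Apply Hoeffding's inequality and a union bound. With probability $1-o(1)$, for all $t'<t$ and all $b,j$,

$$\text{the fraction of colors whose chain visits }(t,b,j)\text{ is at most }\ \mu_{t',t}(b)/H+H^{-2}.\tag{19}$$

For a given $t'$, neither side of (19) depends on layer $t'$ of $\kappa$.

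As $t'$ varies, $\mu_{t',t}$ takes at most $L$ values, because only the pointers in the stack $u_t$ matter. So $\bar\mu_t(b):=\max_{t'<t}\mu_{t',t}(b)$ satisfies $\sum_b\bar\mu_t(b)\le L$. It depends only on the tables and the layers of $\kappa$ before $t$.

**Step 4: A true location is rarely alerted early.** We claim that

$$\Pr[e_t\text{ is alerted strictly before }\theta_t]=o(1).\tag{20}$$

Fix the tables, $M$ and a location $e=(t,b,j)$. Consider the pairs $(\pi,\kappa)$ in which $\pi$ ends when $e$ is alerted, and some $e_{t'}$ with $t'<t$ is not yet exposed. Let $t'$ be the least such index.

Group together the pairs obtained by reassigning $e_{t'}$ to any worker that is not hot for it and is not used by another location. Such a reassignment preserves $t'$, the location $e_{t'}$ and the alert time of $e$. So the groups form a partition.

Each group has at least $K/2$ members. By (16), their probabilities differ by a factor of at most $3$. Within a group, each color therefore has probability at most $6/H^5$.

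The validity of (19) for this $t'$ is constant on the group. When it holds, the conditional probability that $e_t=e$ is at most $6(\mu_{t',t}(b)/H+H^{-2})$. The left side of (20) is thus at most

$$o(1)+6\sum_b\mathbb E\Big[\Big(\bar\mu_t(b)+\frac1H\Big)\,\frac1H\sum_j\mathbf 1\{(t,b,j)\text{ is ever alerted}\}\Big].$$

By (18), this is $o(1)$.

Apply the same grouping to complete transcripts, with $e$ equal to the master's output. It shows that the output is correct while $\theta_{H-1}=\infty$ with probability at most $12/H+o(1)$. Hence

$$\Pr[\theta_{H-1}<\infty]\ge2/3-o(1).\tag{21}$$

**Step 5: Each stage takes many steps.** Let $1\le t\le H-2$. Suppose that $\theta_t<\infty$ and that $e_t$ was not alerted before $\theta_t$.

At time $\theta_t$, at most $K/100+1$ workers are warm for $e_t$. Worker $\kappa(e_t)$ is not among them. Indeed, either $\theta_t$ is a half step, or the step at $\theta_t$ addressed a worker $\kappa(e_{t'})$ with $t'<t$.

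Consider the next $KD_0/q$ steps. Call a worker *busy* once it has taken part in $D_0$ of them. At most $K/q$ workers become busy.

Given the tables, $M$, $\kappa$ and the transcript, the workers' inputs remain independent, so (15) applies to each of them. By Markov's inequality, with probability $1-o(1)$, the following both hold during this period:

- fewer than $K/4$ workers are hot for $e_t$;
- worker $\kappa(e_t)$ does not become hot within its first $D_0$ steps.

It remains to bound the probability that $\kappa(e_t)$ becomes busy while not hot. For a location $e$ in layer $t$, let $\tau_k$ be the time at which $k$ becomes busy, provided that $e_t=e$ and $k$ is not then hot for $e$. Otherwise let $\tau_k=\infty$. Apply (17) and sum over $e$. The probability in question is at most

$$o(1)+\frac4K\cdot\frac32\cdot\frac Kq=o(1).$$

Together with (20), this proves

$$\Pr\big[\theta_t<\infty\ \text{ and }\ \theta_{t+1}<\theta_t+KD_0/q\big]=o(1).$$

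Now sum the increments of $\theta_t$ on the event in (21). The worst-case number of steps is at least

$$\big(2/3-o(1)\big)(H-2)\frac{KD_0}{q}\ \ge\ \frac{KH^4}{q^7}.$$

This proves Theorem 4. ∎

## E Proof of Corollary 5 – Regularized Loss Minimization

Take data of margin $\rho=d^{-C}$ as in Theorem 4. Let each worker repeat its examples so that $n=Kd$. In the instance of Appendix D, unused workers can hold copies of the example $(0,1)$.

Each of the three losses is nonnegative, satisfies $\ell(u)\ge1/2$ for $u\le0$, and satisfies $\ell(u)\le e^{-u}$ for $u\ge1$.

Multiply a unit vector of margin $\rho$ by $\ln(8n)/\rho$. The resulting objective value in (1) is at most $1/(8n)+1/(8n)$. So every $\epsilon$-optimal point has value at most $3/(8n)$.

A single example with $y_iw^Tx_i\le0$ would contribute at least $1/(2n)$. Every $\epsilon$-optimal point is therefore a separator, and Theorem 4 applies. ∎
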